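# What Two Belief Networks Jointly Imply Is Undecidable, Even for Strictly Positive Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Matzkevich and Abramson proposed combining the belief networks of $m$ experts by accepting each independency that at least $k$ of them assert. We ask which further independencies follow from the accepted ones, when the variables have finite ranges whose sizes are not fixed in advance. Li showed that this question is undecidable for two networks, by an argument that depends on zero probabilities. We prove that it is undecidable for strictly positive distributions, and even for distributions arbitrarily close to uniform. A dichotomy follows: the question is answered in linear time when $k=m$, and is undecidable for every fixed $1\le k<m$. For these thresholds, and a prescribed ordering of the $n$ variables, no algorithm approximates the sparsest sound consensus network within a factor $n^{1-\delta}$, for any $\delta>0$.

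## 1 INTRODUCTION

A belief network (BN) asserts a set of conditional independencies, and everything that follows from them can be read off its graph. It would be valuable to keep this property when the networks of several experts are combined. Matzkevich and Abramson [11] defined a consensus by polling the experts on each independency. They showed that several optimization problems involved in building a consensus graph are *NP*-hard, and they recommended heuristics.

A more basic question is what the polled independencies imply. Li [9] proved that no algorithm decides whether two BN structures jointly imply a given independency. His proof, like the undecidability proofs for arbitrary lists of independencies [7, 8], encodes algebra through functional dependencies. These cannot occur in a *strictly positive* distribution, where every combination of values has nonzero probability. Strict positivity is a standard assumption in graphical modeling, and it is the usual justification for the Intersection axiom used in [11]. One could therefore hope that it makes combination decidable.

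We show that it does not. For finite ranges of unrestricted size, it is undecidable whether two given variables are independent in every strictly positive distribution that satisfies two given BN structures. To our knowledge, undecidability under strict positivity has not appeared in the literature even for arbitrary lists of independencies.

## 2 THE GENERAL APPROACH

A statement "$x$ is independent of $y$ given $z$" makes one conditional expectation operator the product of two others. It can therefore be read as a rule that inserts $z$ between $x$ and $y$ in a word, or deletes it. We arrange for two networks to supply the rules of a reversible machine with two stacks, one network for each stack. The operator between two designated variables $p$ and $q$ then equals the product along any configuration that the machine reaches.

If the machine reaches a zero factor, $p$ and $q$ are independent. If it runs forever, they are independent in every strictly positive distribution, because each factor is then a strict contraction.

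The main work is the remaining case. From a run that stops without reaching a zero factor, we must build one strictly positive distribution that satisfies *all* the independencies of both networks and makes $p$ and $q$ dependent. We give it explicitly, using matching polynomials of two trees.

Section 4 develops this correspondence. Section 5 applies it to Turing machines and draws the consequences for polling and for consensus networks.

## 3 PREVIOUS WORK

We write $I(X,Z,Y)$ for "$X$ is independent of $Y$ given $Z$", where the three sets of variables are disjoint. For a directed acyclic graph (DAG) $D$, let $I(D)$ be the set of its $d$-separation statements. A distribution *satisfies* $D$ if it obeys all of $I(D)$. Every variable has a finite nonempty range, which may differ from one distribution to another.

**Theorem 1** ([4, 12, 14]) *(i) A distribution satisfies $D$ iff it factors according to $D$. (ii) Membership in $I(D)$ is decidable in linear time. (iii) For binary variables, almost every choice of conditional probability tables for $D$ gives a distribution whose independencies are exactly $I(D)$.*

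The *density* of a distribution is its probability function divided by the uniform one. A distribution is *$\eta$-uniform* if its density lies in $[1-\eta,1+\eta]$.

**Definition 1** *A class $\mathcal P$ of distributions is* broad *if, for some $\eta>0$, it contains all $\eta$-uniform distributions. A set of statements* implies *a statement over $\mathcal P$ if every member of $\mathcal P$ that obeys the set obeys the statement.*

The class of all distributions is broad. So are the strictly positive distributions, and those that obey the Intersection axiom. The closest earlier result concerns the first of these classes.

**Theorem 2** (Li [9]) *Over the class of all distributions, it is undecidable whether $I(D_1)\cup I(D_2)$ implies a given statement.*

With fixed ranges, implication is decidable by the theory of real closed fields; see [10] for its complexity. Studený [19] showed that unrestricted implication has no finite axiomatization. Peña [15] proved that minimizing the number of parameters of a unanimous consensus is *NP*-hard.

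Del Sagrado and Moral [2] treated networks that share an ordering. In that case strict positivity does help: by Intersection, satisfying both networks is equivalent to satisfying the DAG of their common arcs. The difficulty studied here thus comes from the directed cycles in the union that also occupy [11].

Our proof borrows several ideas. Simulation by word rewriting goes back to Post [16], and finite models of such simulations appear in Gurevich and Lewis [5]. Making a computation reversible by recording its history follows Bennett [1] and Morita [13]. The norm of our operators is the maximal correlation [17], and the recurrence for matching polynomials is that of Heilmann and Lieb [6]. Evans [3] used hidden variables to perturb the uniform distribution in the study of a single network.

## 4 FURTHER THEORETICAL DEVELOPMENT

**Definition 2** *A* scheme *has a finite set of nodes, split into sides $L$ and $R$, with designated nodes $p\in L$ and $q\in R$. It has an asymmetric relation $\prec$ that relates only nodes of the same side; nodes related in either direction are* neighbors. *Each node $v$ has two disjoint subsets $\Pi(v)$ and $N(v)$ of the opposite side. We require:*

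*(S1) No two members of $\Pi(v)$ are neighbors.*

*(S2) Each $x\in N(v)$ has at most one neighbor $z$ in $\Pi(v)$, and this neighbor satisfies $x\prec z$.*

*(S3) If $z\in\Pi(v)$ and $z\prec z'$, then $v\notin\Pi(z')\cup N(z')$.*

Let $O(v)$ be the set of nodes of the opposite side that lie in neither $\Pi(v)$ nor $N(v)$.

A *stack* is a sequence of nodes $v_0\prec v_1\prec\dots\prec v_h$, with *top* $v_h$. It is a left stack if $v_0=p$ and a right stack if $v_0=q$. A *configuration* is a pair of stacks, one of each kind.

Suppose that one stack has top $v$ and the other has top $x\in N(v)$. If $x$ has a neighbor $z\in\Pi(v)$, placing $z$ on top of $x$ is a *push*. If it has none, the configuration is *null*. The inverse of a push is a *pop*, and both are *moves*. Let $\mathcal W$ be the set of configurations reachable by moves from $(p,q)$.

A scheme determines two DAGs over the same variables. These are the nodes of the scheme and two disjoint auxiliary sets $A_1,A_2$. The set $A_1$ contains a variable $K$, a variable $u_x$ for each $x\in R$, and a variable $h_e$ for each pair $e$ of neighbors in $R$. In $D_1$:

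- the members of $A_1$ have no parents;
- the parents of $x\in R$ are $u_x$ and the $h_e$ with $x\in e$;
- the parents of $v\in L$ are $K$, the members of $\Pi(v)$, and the $u_x$ with $x\in O(v)$;
- the members of $A_2$ come last, in any order, each with all earlier variables as parents.

Define $A_2$ and $D_2$ in the same way, with the sides exchanged.

**Lemma 1** *Let $x\in N(v)$, and let $Z$ be the set of neighbors of $x$ in $\Pi(v)$. Every distribution that satisfies $D_1$ and $D_2$ obeys $I(x,Z,v)$.*

**Proof.** By symmetry assume $v\in L$, and work in $D_1$. Let $U$ be the set of parents of $v$ outside $Z$. Since $x$ is neither a parent nor a descendant of $v$, we have $I(x,Z\cup U,v)$.

By (S1) and the definition of $Z$, no member of $\{x\}\cup Z$ has a neighbor in $\Pi(v)\setminus Z$. None lies in $O(v)$ either. Thus $\{x\}\cup Z$ and $U$ have disjoint ancestral sets, and are independent. Weak union gives $I(x,Z,U)$. Contraction and decomposition then give $I(x,Z,v)$. □

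**Lemma 2** *Let a distribution obey the statements of Lemma 1. Then $p$ and $q$ are independent if (a) $\mathcal W$ contains a null configuration, or (b) $\mathcal W$ is infinite and the distribution is strictly positive.*

**Proof.** Let $H_v$ be the space of mean-zero functions of the variable $v$, with the $L^2$ norm. Define $T_{uv}:H_v\to H_u$ by $T_{uv}f=E[f\mid u]$. Then $T_{uv}=0$ iff $u$ and $v$ are independent. Also, $I(u,z,v)$ gives $T_{uv}=T_{uz}T_{zv}$, because $E[f\mid u,z]=E[f\mid z]$.

Read a configuration up its left stack and down its right stack, as $p=v_0,v_1,\dots,v_h=q$. Assign to it the product $T_{v_0v_1}\cdots T_{v_{h-1}v_h}$. By Lemma 1, a move does not change this product. It therefore equals $T_{pq}$ throughout $\mathcal W$. A null configuration has a zero factor, which proves (a).

For (b), let $u\ne v$. Conditional expectation is an orthogonal projection, so $\|T_{uv}f\|=\|f\|$ forces $f(v)$ to equal a function of $u$. Every pair of values occurs, so $f$ is constant and hence zero. The spaces are finite-dimensional and finite in number, so all these operators have norm at most some $\gamma<1$. An infinite $\mathcal W$ contains arbitrarily long configurations. Hence $\|T_{pq}\|\le\gamma^h$ for arbitrarily large $h$. □

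**Lemma 3** *Suppose that $\mathcal W$ is finite and contains no null configuration. For every $\eta>0$, some $\eta$-uniform distribution satisfies $D_1$ and $D_2$ and makes $p$ and $q$ dependent. In fact, a $\pm1$-valued function of $p$ and one of $q$ have zero means and nonzero correlation.*

**Proof.** *Step 1: the ranges.* Call a stack a *bit* if it is a nonempty initial segment of a stack that occurs in $\mathcal W$. Two bits are *linked*, written $x\sim z$, if one extends the other by one node. The left bits $B_L$ form a tree under this relation, and so do the right bits $B_R$.

Each bit will be a $\pm1$-valued random variable, denoted by the same letter. The variable $v$ of the scheme is the tuple of all bits with top $v$. (An empty tuple has a single value.) For a bit $y$ with top $v$, write $\Pi(y),N(y),O(y)$ for the sets of bits whose tops lie in $\Pi(v),N(v),O(v)$.

Let $r$ exceed the total length of every configuration in $\mathcal W$, and let $\varepsilon>0$ be a parameter. For bits $y,x$ on opposite sides, put $C(y,x)=\varepsilon^{\,r-|y|-|x|}$ if they form a configuration in $\mathcal W$, and $C(y,x)=0$ otherwise. Here $|y|$ is the length of the stack $y$. We claim that

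$$C(y,x)=\varepsilon\sum_{z\in\Pi(y),\ z\sim x}C(y,z)\qquad\text{for }x\in N(y).\tag{1}$$

Let $v$ be the top of $y$. If the top of $x$ has no neighbor in $\Pi(v)$, the sum is empty, and the left side is zero because $\mathcal W$ has no null configuration. Otherwise, by (S2) and asymmetry, the only candidate for $z$ is the stack obtained by pushing that neighbor on $x$. The two configurations differ by a move, so both or neither lie in $\mathcal W$. This proves (1).

*Step 2: the density of the bits.* For a set $S$ of bits in one of the trees, let

$$\mu[S]=\sum_{M}\ \prod_{\{x,x'\}\in M}\varepsilon\,xx',$$

where $M$ ranges over the matchings of that tree that avoid $S$, including the empty matching. Write $\mu_L$ and $\mu_R$ for the two polynomials with $S=\emptyset$, and put $x^\circ=x\,\mu[x]$.

Classifying matchings by the partner of $z\notin S$ gives

$$\mu[S]=\mu[S,z]+\varepsilon\sum_{x\sim z,\ x\notin S}zx\,\mu[S,z,x].$$

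Apply this with $S=\emptyset$, multiply by $z$, and then apply it with $S=\{x\}$. Since $z^2=1$, we get

$$z\,\mu[\emptyset]=z^\circ+\varepsilon\sum_{x\sim z}x^\circ-\Delta_z,\qquad \Delta_z=\varepsilon^2\sum_{x,x'}xzx'\,\mu[x,z,x'].\tag{2}$$

The last sum is over ordered pairs of distinct bits linked to $z$. For any bit $y$, put $G_y=\sum_{z\in\Pi(y)}C(y,z)\Delta_z$. Our density will be

$$P=\mu_L\mu_R+\sum_{y\in B_L,\ x\in B_R}C(y,x)\,y^\circ x^\circ-\sum_{y\in B_L}y^\circ G_y-\sum_{x\in B_R}x^\circ G_x.\tag{3}$$

This expression treats the two sides alike. All its monomials have even degree, so every bit has mean zero under it. Every monomial of $G_y$ has degree at least three. Hence the product of the two one-node stacks $(p)$ and $(q)$ has coefficient, and expectation, $\varepsilon^{r-2}\ne0$. It remains to show that $P$ is the marginal of a suitable distribution.

*Step 3: rewriting $P$ for $D_1$.* For $y\in B_L$ we have

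$$\sum_{x\in B_R}C(y,x)x^\circ-G_y=\sum_{z\in\Pi(y)}C(y,z)\,z\mu_R+\sum_{x\in O(y)}C'(y,x)\,x^\circ,\tag{4}$$

where $C'(y,x)=C(y,x)-\varepsilon\sum_{z\in\Pi(y),\,z\sim x}C(y,z)$. To check this, substitute (2) on the right. The terms $\Delta_z$ give $-G_y$. The coefficient of $x^\circ$ becomes $C(y,x)$: by (S1) if $x\in\Pi(y)$, by (1) if $x\in N(y)$, and by definition if $x\in O(y)$.

Insert (4) into (3), and expand the functions of left bits into monomials $\chi_S=\prod_{y\in S}y$. We claim that this gives

$$P=\mu_R+\sum_{j=1}^J c_j\,\chi_{S_j}\,\Phi_j,\tag{5}$$

where each $c_j$ is a polynomial in $\varepsilon$ without constant term, and each $S_j\subseteq B_L$ contains a bit $y_j$ such that $\Phi_j$ is one of

$$\mu_R,\qquad z\mu_R\ \text{ with }z\in\Pi(y_j),\qquad x^\circ\ \text{ with }x\in O(y_j).$$

The terms of $(\mu_L-1)\mu_R$ have this form. So do those of $y^\circ$ times (4), since every monomial of $y^\circ$ contains $y$.

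The remaining terms come from $x^\circ G_x$ with $x\in B_R$. Each monomial of $G_x$ contains a bit $z\in\Pi(x)$ and two distinct bits linked to $z$. At least one of these two, say $y$, extends $z$. By (S3), $x\in O(y)$, so we take $y_j=y$. This proves (5). The number $J$ and the sets $S_j$ do not depend on $\varepsilon$.

*Step 4: conditional tables for $D_1$.* Fix $0<\theta<1$. For $x\in B_R$, let $d_x$ be one more than the number of links at $x$. Generate the following, all independently.

- For each $x\in B_R$, a uniform sign $\sigma_x$ and a *mode*, chosen uniformly among the links at $x$ and one extra symbol $0$.
- For each link $e=\{x,x'\}$ in $B_R$, two signs with joint density $1+\kappa_e\sigma_{e,x}\sigma_{e,x'}$, where $\kappa_e=\varepsilon d_xd_{x'}/\theta^2$.
- A pair $(j,\xi)$, uniform among those with $1\le j\le J$, $\xi\in\{\pm1\}^{B_L}$ and $\prod_{y\in S_j}\xi_y=1$.

The variable $u_v$ collects the first kind of data for the bits with top $v$. Each variable $h$ collects the second kind for the links whose tops form its pair of neighbors. The variable $K$ is $(j,\xi)$.

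Let $s_x=\sigma_x$ if $x$ has mode $0$, and $s_x=\sigma_{e,x}$ if it has mode $e$. Given $A_1$, draw the right bits independently with means $\theta s_x$. Their conditional density is $\Lambda=\prod_x(1+\theta xs_x)$.

Given the modes, $\prod_{x\in S}s_x$ has mean zero unless the modes pair up $S$ along links. In that case its mean is the product of their $\kappa_e$. Expanding $\Lambda$ and averaging over $A_1$ therefore gives $E\Lambda=\mu_R$.

Now put $F^x=(d_x/\theta)\sigma_x$ if $x$ has mode $0$, and $F^x=0$ otherwise. In the same expansion of $F^x\Lambda$, a set $S$ contributes only if it contains $x$ and the modes pair up $S\setminus\{x\}$. Thus $E[F^x\Lambda]=x^\circ$.

Consequently $\Phi_j=E[F_j\Lambda]$, where $F_j$ is $1$, $z$ or $F^x$ in the three cases of (5). In every case, $F_j$ is a function of the parents, in $D_1$, of the variable that contains $y_j$.

Given $A_1$ and the right bits, with $K=(j,\xi)$, draw the left bits independently. Give each $y\ne y_j$ the mean $\theta\xi_y$, and give $y_j$ the mean

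$$\xi_{y_j}\,Jc_jF_j\,/\,\theta^{|S_j|-1}.$$

Choose $\varepsilon$ so small that these means and all the $\kappa_e$ have absolute value at most $\theta$.

For fixed $j$, the product $\prod_{y\in S}\xi_y$ has mean zero unless $S$ is $\emptyset$ or $S_j$. Averaging over $\xi$ thus gives the left bits the conditional density $1+Jc_jF_j\chi_{S_j}$. Average over $j$, multiply by $\Lambda$, and average over the rest of $A_1$. The result is (5).

We have built a density $Q_1$ on $L\cup R\cup A_1$ that factors according to this part of $D_1$ and has marginal $P$. It is a product of factors in $[1-\theta,1+\theta]$, and their number does not depend on $\theta$ or $\varepsilon$.

*Step 5: joining the two networks.* By symmetry, for the same sufficiently small $\varepsilon$ there is such a density $Q_2$ for $D_2$, on $L\cup R\cup A_2$, also with marginal $P$. Put $Q=Q_1Q_2/P$. Its marginal on $L\cup R\cup A_1$ is $Q_1$. In $D_1$ the members of $A_2$ have all their predecessors as parents, so $Q$ factors according to $D_1$. Likewise it factors according to $D_2$. Finally, $Q_1$, $Q_2$ and their marginal $P$ tend uniformly to $1$ as $\theta\to0$, so $Q$ is $\eta$-uniform for small $\theta$. □

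## 5 COMPLEXITY ANALYSIS

Our starting problem concerns a deterministic Turing machine $\mathcal M$ run on a blank tape. No algorithm that always halts can answer "yes" for all machines that accept and "no" for all machines that reject [18]. We let a machine that has accepted or rejected remain in its final state forever.

For a function $f:\Gamma^2\to\Gamma$ and a word $a_0\cdots a_h$, write $f(a_0\cdots a_h)$ for the word $f(a_0,a_1)\cdots f(a_{h-1},a_h)$.

**Lemma 4** *From $\mathcal M$ one can compute a finite alphabet $\Gamma$, letters $\lambda,\rho\in\Gamma$, sets of accepting and rejecting letters, and functions $f,g:\Gamma^2\to\Gamma$ with the following properties. The rows*

$$c_0=\lambda\rho,\qquad c_{t+1}=\lambda\,f(c_t)\,\rho$$

*satisfy $g(c_{t+1})=c_t$ for all $t$. An accepting (rejecting) letter occurs in some row iff $\mathcal M$ accepts (rejects).*

**Proof.** Start the head at position $0$, and give the tape a second track. At each step, move all records on that track two cells to the left. Then write a record of the executed transition at the head's new position. The head moves by at most one cell, so all older records lie strictly to its left.

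Each cell after a step is determined by the cells within distance two before it. The converse also holds: undo the transition recorded under the head, erase that record, and move the other records two cells to the right.

Let $\Gamma$ consist of $\lambda,\rho$ and all blocks of four cells, with the head and its state marked where present. Let $f(\lambda,\rho)$ be the initial contents of positions $-2,\dots,1$. For other pairs, read $\lambda$ and $\rho$ as blank blocks, and let $f(a,b)$ be the middle four cells of $ab$ one step later. For blocks $a,b$, let $g(\lambda,b)=\lambda$, let $g(a,\rho)=\rho$, and let $g(a,b)$ be the middle four cells one step earlier. Values on ill-formed pairs are arbitrary.

By induction, the $t$ inner letters of $c_t$ show positions $-2t,\dots,2t-1$ after $t-1$ steps, and all other positions are blank. Hence $g(c_{t+1})=c_t$. A letter is accepting (rejecting) if it shows the head in an accepting (rejecting) state. □

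**Lemma 5** *From $\mathcal M$ one can compute a scheme whose set $\mathcal W$ contains a null configuration if $\mathcal M$ accepts, is infinite if $\mathcal M$ neither accepts nor rejects, and is finite with no null configuration if $\mathcal M$ rejects.*

**Proof.** We first build a scheme that generates all the rows of Lemma 4. Its nodes are $p$, $q$ and all $[i,j;a,b]$ with $i,j\in\mathbb Z_4$ and $a,b\in\Gamma$. Such a node has *tag* $(i,j)$. It lies in $L$ if $i+j$ is odd and in $R$ otherwise. The relation $\prec$ consists of

$$\begin{aligned}
&\text{in }L:&&[i,j;a,b]\prec[i+1,j-1;b,c],&&p\prec[0,j;\lambda,b],\\
&\text{in }R:&&[i+1,j-1;b,c]\prec[i,j;a,b],&&q\prec[i,0;a,\rho].
\end{aligned}$$

It is asymmetric. In the following table, $*$ stands for any entry, and only nodes on the side opposite to $v$ are included.

| $v$ | $\Pi(v)$ | $N(v)$ |
|---|---|---|
| $[i,j;a,b]\in L$ | $[i+1,j;f(a,b),*]$, $[i,j-1;g(a,b),*]$ | $[i+2,j-1;*,*]$, $[i+1,j-2;*,*]$, and $q$ if $j\in\{0,1\}$ |
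| $[i,j;a,b]\in R$ | $[i,j+1;*,f(a,b)]$, $[i-1,j;*,g(a,b)]$ | $[i-1,j+2;*,*]$, $[i-2,j+1;*,*]$, and $p$ if $i\in\{0,1\}$ |
| $p$ | $[0,*;\lambda,*]$ | $[1,*;*,*]$ and $q$ |
| $q$ | $[*,0;*,\rho]$ | $[*,1;*,*]$ |

Neighboring tagged nodes have tags that differ by $\pm(1,-1)$. No two tags in one set $\Pi(v)$ differ in this way, so (S1) holds.

For (S2), each member of $N(v)$ has exactly one neighbor in $\Pi(v)$, and precedes it in $\prec$. In the first line of the table:

- the neighbor of $[i+2,j-1;c,d]$ is $[i+1,j;f(a,b),c]$;
- the neighbor of $[i+1,j-2;c,d]$ is $[i,j-1;g(a,b),c]$;
- the neighbor of $q$ is $[i+1,0;f(a,b),\rho]$ if $j=0$, and $[i,0;g(a,b),\rho]$ if $j=1$.

In the third line, the neighbor of $[1,j;c,d]$ is $[0,j+1;\lambda,c]$, and that of $q$ is $[0,0;\lambda,\rho]$. The second and fourth lines are checked by exchanging left and right.

For (S3), let $z\in\Pi(v)$ and $z\prec z'$. If $v\in L$ is tagged, its tag minus that of $z'$ is $(0,-1)$ or $(1,0)$. Neither offset occurs in the second line. If $v\in R$ is tagged, the difference is $(-1,0)$ or $(0,1)$, and neither occurs in the first line. If $v=p$, the first index of $z'$ is $3$. If $v=q$, its second index is $3$. In every case $v\notin\Pi(z')\cup N(z')$.

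We now follow the moves. Write $c_t=a^t_0\cdots a^t_{t+1}$, and put

$$w(t,i)=[i,\,t-i;\,a^t_i,\,a^t_{i+1}]\qquad(0\le i\le t).$$

For odd $t$, pair $w(t,i)$ with each of $w(t-1,i)$ and $w(t+1,i+1)$ that exists, and call paired nodes *partners*. Lemma 4 gives $a^{t+1}_{i+1}=f(a^t_i,a^t_{i+1})$ and $a^t_i=g(a^{t+1}_i,a^{t+1}_{i+1})$. Hence partners lie in each other's sets $\Pi$.

For even $t$, let $W_t$ have left stack $p$ and right stack $q,w(t,t),\dots,w(t,1)$. Thus $W_0=(p,q)$. The following moves lead from $W_t$ to $W_{t+2}$.

1. Push $w(t,0)$ on the right.
2. For $i=0,\dots,t$, push $w(t+1,i)$ on the left and then pop $w(t,i)$ from the right.
3. Push $w(t+1,t+1)$ on the left.
4. For $i=t+1,\dots,0$, push $w(t+2,i+1)$ on the right and then pop $w(t+1,i)$ from the left.

Items 1 and 3 are allowed by the lines for $p$ and $q$. In items 2 and 4, the node moved is a partner of the opposite top $v$. The node beneath it lies in $N(v)$. Indeed, for the four kinds of move in the order listed, its tag minus that of $v$ is $(-1,2)$, $(1,-2)$, $(2,-1)$ and $(-2,1)$. At the ends of the rows it is instead $p$, $q$, $q$ and $p$, and the relevant index of $v$ is $0$, $1$, $0$ and $1$.

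A configuration allows at most one move on each stack, by (S2) and the disjointness of $\Pi(v)$ and $N(v)$. The configuration $W_0$ allows only one move. The run above alternates between the stacks, so it uses every available move and exhausts $\mathcal W$. It pushes every $w(t,i)$, and its lengths are unbounded.

Now modify the scheme. Delete every node that contains an accepting letter, and set $N(v)=\emptyset$ for every node that contains a rejecting letter. This preserves (S1)–(S3) and creates no moves.

If $\mathcal M$ neither accepts nor rejects, the run is unaffected. If it accepts, the run is unaffected until it first needs to push a deleted node. The configuration at that point is null.

If it rejects, the run is unaffected up to and including the first push of a node $z$ with a rejecting letter. The next move would require $N(z)\ne\emptyset$, so $\mathcal W$ is this finite initial segment. Its last configuration is not null: $N(z)$ is empty, and $z\in\Pi(v)$ for the opposite top $v$. The earlier configurations keep all their pushes, so they are not null either. □

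Lemmas 1, 2, 3 and 5 together give the main result.

**Theorem 3** *From a Turing machine $\mathcal M$ one can compute two DAGs over the same variables, and variables $p,q$, such that:*

*(a) if $\mathcal M$ accepts, $p$ and $q$ are independent in every distribution that satisfies both DAGs;*

*(b) if $\mathcal M$ neither accepts nor rejects, they are independent in every strictly positive distribution that satisfies both;*

*(c) if $\mathcal M$ rejects, then for every $\eta>0$ they are dependent in some $\eta$-uniform distribution that satisfies both.*

For a class $\mathcal P$, define **2IMP**: *Given two DAGs and variables $p,q$, does $I(D_1)\cup I(D_2)$ imply $I(p,\emptyset,q)$ over $\mathcal P$?*

**Theorem 4** ***2IMP*** *is undecidable over every broad class. Over the strictly positive distributions it is complete for the co-recursively enumerable sets.*

**Proof.** By (a) and (c), a decision procedure would separate accepting from rejecting machines. If every final state is made rejecting, (b) and (c) reduce non-halting to the strictly positive case. Conversely, for each choice of ranges, the existence of a strictly positive counterexample is a decidable sentence about real numbers. Trying all ranges enumerates the negative instances. □

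It follows that no recursively enumerable proof system is sound and complete for strictly positive distributions, even on premises taken from two networks. Nor is there a computable bound on the ranges that a strictly positive counterexample needs. Either would make **2IMP** decidable.

Lemma 2 uses only the statements of Lemma 1. Thus implication from *lists* of statements is undecidable over every broad class, even when all statements have the form $I(x,\emptyset,y)$ or $I(x,z,y)$ with single variables.

We return to polling. A *polling rule* for $m$ experts is a nonempty family of nonempty subsets of $\{1,\dots,m\}$ that is closed under supersets. A statement is *accepted* if the set of experts whose DAGs assert it belongs to the family. A *committee rule* is one with a single minimal member. The threshold rule of [11] is a committee rule exactly when $k=m$.

For a fixed rule and class, define **POLL**: *Given $m$ DAGs over the same variables and a statement, do the accepted statements imply it?*

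**Theorem 5** *Over every broad class, **POLL** is decidable in linear time for committee rules and undecidable for all other polling rules.*

**Proof.** Under a committee rule, a statement that is not accepted is missing from $I(D)$ for some committee member's DAG $D$. Theorem 1(iii) gives distributions arbitrarily close to uniform that satisfy $D$ and violate this statement. They obey all accepted statements. So the implied statements are exactly the accepted ones, and Theorem 1(ii) applies.

Otherwise let $S\ne S'$ be minimal members. Give the experts in $S\cap S'$ the DAG with no arcs, those in $S\setminus S'$ the DAG $D_1$, and all others $D_2$. A statement of $I(D_1)$ is asserted by all of $S$, and one of $I(D_2)$ by all of $S'$. Any other statement is asserted only by $S\cap S'$, which is not in the family. The accepted set is therefore $I(D_1)\cup I(D_2)$, and **2IMP** reduces to **POLL**. □

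One might still hope for a heuristic that finds a reasonably sparse consensus. Call a DAG *sound* if the accepted statements imply all its independencies. A complete DAG is always sound. Define **MSN**: *Given $m$ DAGs and an ordering of their $n$ variables, find a sound DAG that is consistent with the ordering and has the fewest arcs.* For unanimous polling, the union-DAG of [11] solves this problem.

**Theorem 6** *Fix a broad class, a polling rule that is not a committee rule, and $\delta>0$. No algorithm for **MSN** always returns a sound DAG, consistent with the ordering, with at most $n^{1-\delta}$ times the minimum number of arcs.*

**Proof.** We may assume that $\delta<1$ is rational. By the preceding reduction it suffices to treat accepted sets of the form $I(D_1')\cup I(D_2')$.

Let the DAGs of Theorem 3 have $s$ variables. Take disjoint copies of them, numbered $0,\dots,H$. For $1\le l\le H$, add a variable $b_l$ with parents $q_{l-1}$ and $p_l$ in both DAGs. Then $n=(H+1)s+H$. Order $b_1,\dots,b_H$ first, then all the $p_l$ and $q_l$, and then the rest.

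Suppose that $\mathcal M$ accepts. In any distribution satisfying both DAGs, the copies are independent, and $p_l$ is independent of $q_l$ in each copy. Hence the triples $\{b_l,q_{l-1},p_l\}$ and the variables $p_0,q_H$ are mutually independent. Given all of these, the remainders of the copies are independent, and the remainder of copy $l$ depends only on $p_l,q_l$. We get a sound DAG by making each triple complete and giving each remaining variable all earlier variables of its copy as parents. It has at most $3H+(H+1)s^2$ arcs.

Suppose that $\mathcal M$ rejects, and fix $i<j$. Give the copies independent distributions from Lemma 3, with correlated mean-zero signs $\hat p_l,\hat q_l$. Let the $b_l$ be signs whose conditional means are

- $\theta\hat p_i$ for $l=i$;
- $\theta\hat q_{l-1}\hat p_l$ for $i<l<j$;
- $\theta\hat q_{j-1}$ for $l=j$;
- zero otherwise.

This distribution satisfies both DAGs and can be made arbitrarily close to uniform. A nonempty product of distinct $b$'s has mean zero unless it is $b_i\cdots b_j$. The $b$'s therefore have density $1+\gamma\,b_i\cdots b_j$ with $\gamma\ne0$. So $b_i$ and $b_j$ are dependent given the other predecessors of $b_j$. Every sound DAG consistent with the ordering must contain $b_i\to b_j$, and thus has at least $\binom H2$ arcs.

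Choose $H$ with $n^{1-\delta}\bigl(3H+(H+1)s^2\bigr)<\binom H2$. Counting the arcs in the algorithm's output would then separate accepting from rejecting machines. □

## 6 SUMMARY

For finite ranges of unrestricted size, the joint consequences of two belief networks are undecidable even when every probability is positive and every dependence is weak. Among monotone polling rules, only unanimity within a fixed committee avoids this. For the other rules, once an ordering is prescribed, no heuristic that always returns a sound network can guarantee an $n^{1-\delta}$ approximation to the sparsest one.

These results concern probabilistic implication. Closure under the graphoid axioms is a finite computation, and implication with fixed ranges is decidable. Our networks also have large in-degrees. We leave open whether the strictly positive problem is decidable for networks of bounded in-degree, and whether Theorem 6 has an analogue when the ordering may be chosen freely.
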